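\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lap}{\mathrm{Lap}_{\Z}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}

\title{A phase transition in the randomness complexity of differentially private counting queries without a trusted curator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trusted curator can answer $d$ counting queries with differential privacy from only $O(\log d)$ random bits \cite{CSV25,Ghe26,GKKM26}. We ask how much of this saving survives without a curator. The data is split among $k$ parties with private channels, and the view of any fixed coalition of at most $t\le k/2$ honest-but-curious parties must be $(\eps,\delta)$-differentially private, where $\eps\le1$. Write the error as $s\sqrt d/\eps$.

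We show that the total number of random bits has a phase transition near $s=\sqrt t$. If $s$ is below a small constant times $\sqrt t$, every protocol needs $\Omega(td)$ bits, so batching the queries saves essentially nothing. If $s$ exceeds $\sqrt t$ by a factor of $(dk)^{\eta}\cdot\mathrm{polylog}$, for any constant $\eta>0$, then $k^{1+\eta}\cdot\mathrm{polylog}$ bits suffice, which is only polylogarithmic in $d$. From there up to $s=\sqrt k$, the answer is $t\cdot\min\{d,k/s^2\}$, up to a factor of $(dk)^{2\eta}\cdot\mathrm{polylog}$. The lower bounds allow any number of rounds. They assume that $\delta$ is polynomially small and that the parties may hold enough records. The upper bounds are information theoretic: the protocols are not explicit, and we do not claim that they run in polynomial time.
\end{abstract}

\section{Introduction}

A differentially private mechanism must toss coins, and the standard mechanisms toss fresh coins for every statistic they release. Canonne, Su, and Vadhan \cite{CSV25} discovered that this is wasteful. Suppose that each record is a vector in $\{0,1\}^d$ and that we want the sum of the records, that is, the answers to $d$ counting queries. Then $O(\log d)$ random bits are enough, at some cost in accuracy. Ghentiyala \cite{Ghe26} gave an efficient mechanism with a transparent explanation. If the counts are rounded to a randomly shifted grid, noise can only matter for counts that land near a cell boundary, and the remaining noise need never be drawn. Ghentiyala, Kamath, Kumar, and Manurangsi \cite{GKKM26} then removed the cost in accuracy for pure differential privacy.

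All of these mechanisms look at the exact counts in order to decide where randomness is needed. They therefore rely on a curator who is trusted with all of the data. Often there is no such curator: the records sit in $k$ hospitals or agencies, and the noisy sum has to be computed by a protocol \cite{DKM06,BNO08}. The parties can mask their counts and add them securely, but masks cost randomness in every coordinate. Alternatively, each party can release its own counts privately, but then $k$ errors pile up. Kalinin and Pagh \cite{KP26}, who also save randomness by rounding, leave a distributed version of their mechanism for future work, pointing out that it is not additive.

Is the saving from batching a feature of differential privacy, or of the trusted curator? We show that this depends on how the error compares with the square root of the number of colluding parties. Below that threshold, no protocol does substantially better than masking every coordinate. Slightly above it, an interactive form of shifting and rounding makes the dependence on $d$ polylogarithmic again.

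\subsection{Our results}

Throughout, there are $k$ parties, each holding at most $n$ records. We assume $1\le t\le k/2$, $0<\eps\le1$, and $\delta\le 1/2$. A protocol $\Pi$ is $(t,\eps,\delta)$-private if the view of every fixed set of at most $t$ honest-but-curious parties is $(\eps,\delta)$-differentially private in the records of the others. $R(\Pi)$ and $R_0(\Pi)$ are the expected and the worst-case number of random bits used by \emph{all parties together}. Section~\ref{sec:prelim} has the definitions. We write the $\ell_\infty$ error and the logarithmic factor as
\[
\alpha=\frac{s\sqrt d}{\eps}>0,\qquad \Lambda=\ln\frac{2ndk}{\eps\delta}.
\]
Up to logarithms, $s=1$ is the error of a curator who adds Gaussian noise, and $s=\sqrt k$ is the error when every party adds that much noise itself.

\subsubsection{Approximate differential privacy}

Our first theorem consists of two lower bounds, and our second shows that both are nearly tight.

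\begin{theorem}\label{thm:lower}
There is a constant $c>0$ for which the following holds. Let $m=\lceil 1024\,s^2d/k\rceil$, and suppose that $n\ge m/\eps$ and $\delta\le c\eps/(km+d)$. Let $\Pi$ be $(t,\eps,\delta)$-private and $(\alpha,1/100)$-accurate.
\begin{enumerate}
\item[(a)] $R(\Pi)\ge c\,t\cdot\min\{d,\,k/s^2\}$.
\item[(b)] If $s\le c\sqrt t$, then $R(\Pi)\ge c\,td$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:upper}
For every $\eta\in(0,1]$ there is a constant $C$ for which the following holds. Let $\delta>0$ and $\Phi=C(dk)^\eta\Lambda^{C}$. In each case below there is a $(t,\eps,\delta)$-private, $(\alpha,\delta)$-accurate protocol $\Pi$ with the stated bound.
\begin{enumerate}
\item[(a)] If $s\ge C\Lambda^{3/2}$, then $R_0(\Pi)=O(td\,\Lambda^3)$.
\item[(b)] If $s\ge\sqrt{\Phi t}$, then
\[
R_0(\Pi)=O\!\left(k^\eta\Lambda^3\cdot t\left(1+\frac{\Phi k}{s^2}\right)\right)=O\!\left(k^{1+\eta}\Lambda^3\right).
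\]
\end{enumerate}
The implied constants depend only on $\eta$.
\end{theorem}

Under the assumptions of Theorem~\ref{thm:lower} on $n$ and $\delta$, the two theorems give the following picture.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
error & random bits & tight up to\\ \hline
$C\Lambda^{3/2}\le s\le c\sqrt t$ & $td$ & $O(\Lambda^3)$\\
$\sqrt{\Phi t}\le s\le\sqrt k$ & $t\cdot\min\{d,\,k/s^2\}$ & $(dk)^{2\eta}\Lambda^{O(1)}$
\end{tabular}
\end{center}
When $td\gg k$, the randomness complexity thus falls from $td$ to about $k$ within a narrow window. For example, take $k=d^{0.1}$, $t=d^{0.05}$, $n=d$, $\eps=1$, $\delta=d^{-2}$, and $d$ large. Error $c\,d^{0.525}$ requires $\Omega(d^{1.05})$ random bits, whereas error $d^{0.526}$ can be had with $O(d^{0.101})$.

Two special cases deserve mention. For $t=1$, the parties come within a factor $\sqrt\Phi$ of a curator's error with a number of bits that is polylogarithmic in $d$. On the other hand, if $\eps=1$ and each party holds at most one record, then any error below $\sqrt k/32$ costs $\Omega(td)$ bits. The lower bounds hold, with the same proofs, even if a trusted dealer hands out correlated randomness, provided that its coins are counted.

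We do not determine the complexity inside the window $c\sqrt t<s<\sqrt{\Phi t}$. Our protocols use the probabilistic method, and it remains open to make them efficient.

The closest earlier results concern exact computation. Kushilevitz and Mansour \cite{KM97} and Goyal, Ishai, and Song \cite{GIS22} show that perfectly $t$-private XOR takes $t^2$ random bits, up to a logarithmic factor. Zhao and Sun \cite{ZS22} study the key rates of secure summation, and Chou, Kliewer, and Yener \cite{CKY26} trade randomness against leakage measured by mutual information. These lower bounds do not apply to an approximate sum with differentially private views. In our model, Beimel, Nissim, and Omri \cite{BNO08} prove lower bounds on the number of messages needed for one query.

\subsubsection{Pure differential privacy}

We first recall the best known result with a curator, and then state what our lower bound gives without one.

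\begin{theorem}[\cite{GKKM26}]\label{thm:gkkm}
A trusted curator can answer $d$ counting queries with $\eps$-differential privacy and expected $\ell_\infty$ error $O(d/\eps)$, using $O(\log d)$ random bits in expectation.
\end{theorem}

\begin{theorem}\label{thm:pure}
There is a constant $c>0$ for which the following holds. Suppose that $\alpha\le c\,td/(\eps\sqrt k)$ and $n\ge\lceil16\alpha/\sqrt k\rceil+4/\eps$. Then every $(t,\eps,0)$-private, $(\alpha,1/100)$-accurate protocol has $R(\Pi)\ge c\,td$.
\end{theorem}

So once $t$ exceeds a large constant times $\sqrt k$, the accuracy of Theorem~\ref{thm:gkkm} costs $\Omega(td)$ bits rather than $O(\log d)$. We do not prove a matching upper bound for $\delta=0$.

\subsection{Technique}

For the lower bound, give the parties independent random datasets. Inputs stay independent after conditioning on all coins and messages. The only way to learn something about each of the $d$ sums is therefore to learn $\Omega(d)$ bits about a typical party. Arguments of this kind are familiar from two-party privacy \cite{MMP10} and distributed estimation \cite{BGM16}. Some coalition receives about a $t/k$ fraction of these $\Omega(kd)$ bits. Each bit that it receives is either leaked to it or hidden by randomness, an accounting in the spirit of Kerenidis, Ros\'en, and Urrutia \cite{KRU16}. Privacy caps the leakage at $O(s^2d)$, which explains the threshold $s^2\approx t$. Above the threshold we need one more fact: a differentially private message cannot leak without also consuming entropy (Lemma~\ref{lem:entropy}).

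The protocol is best explained as a sequence of repairs. For a first attempt, cut the $d$ coordinates into blocks, and for each block arrange the parties in a random tree of groups. Every group passes a rounded version of its sum to its parent, and larger groups round more coarsely. A coalition rarely meets a small group of a given party. In a typical block it sees that party's data only through the rounded sum of about $k/t$ parties, and this is why $s\approx\sqrt t$ should suffice.

The difficulty is that a group knows only the rounded sums of its children. Rounding that uses little randomness is far from continuous, so one record can move a child's output by a great deal. If the parent simply rounds again, its output may reveal that movement, and the coarser rounding gains no privacy. We need the parent's output to be distributed as a rounding of the \emph{true} sum $x$, which nobody knows.

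Our first repair is a rounding rule that can be evaluated from inaccurate measurements. As in \cite{Ghe26}, we begin with a randomly shifted grid, where a rough estimate of $x$ leaves few candidates in each coordinate. We then merge coordinates along a second tree. At each node we perturb the scores of the candidates by public Gumbel variables, so that only a few stay competitive. The difference of two scores is an affine function of $x$. Going up this tree, we need more precise answers to fewer linear queries, and the two effects nearly cancel in the privacy cost. Each batch of linear queries is again a summation problem, which the child groups solve recursively. At the root only $O(\Lambda)$ candidates remain, and private noise is needed only to choose among them. Selection by Gumbel variables or Poisson processes is a known tool \cite{MTM14}, which Liu, Chen, \"Ozg\"ur, and Li \cite{LCOL24} used to compress private mechanisms. Rounding that is stable under small Euclidean shifts goes back to Kindler, O'Donnell, Rao, and Wigderson \cite{KORW08}.

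At this point a coalition's view has few likely values, but all $k$ parties still toss coins. The second repair lets a small random committee deal everyone's coins from a small sample space. This combines the sampling argument of Newman \cite{New91} with the dealers of \cite{KM97,CKOR00}.

\section{Preliminaries}\label{sec:prelim}

Entropy and mutual information are measured in nats. We write $U_{-a}$ for a tuple $U$ with its $a$-th entry removed. If $U_1,\dots,U_m$ are independent, the chain rule gives, for any $W$,
\begin{equation}\label{eq:indep}
\sum_a I(U_a;W)\le I(U;W)\le\sum_a I(U_a;W\mid U_{-a}).
\end{equation}

\subsection{Differential privacy}

Party $i\in[k]$ holds a dataset of at most $n$ records from $\{0,1\}^d$. A \emph{protocol} is a finite schedule of messages, each with a specified sender and receiver. A message is a possibly empty string that depends on the sender's dataset, its coins, and the messages it has received. Every pair of parties may be scheduled in every round, so the actual pattern of communication can depend on the data. At the end, all parties know an output in $\R^d$. The protocol is \emph{$(\alpha,\beta)$-accurate} if, on every input, the output is within $\ell_\infty$ distance $\alpha$ of the sum of all records with probability at least $1-\beta$.

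Random variables $A,A'$ are \emph{$(\eps,\delta)$-close} if $\Pr[A\in B]\le e^\eps\Pr[A'\in B]+\delta$ for every event $B$, and likewise with $A$ and $A'$ exchanged.

\begin{definition}[privacy against coalitions, cf.\ \cite{BNO08}]
A \emph{coalition} is a nonempty set $T$ of at most $t$ parties. Its \emph{view} consists of its members' coins and the messages they receive. A protocol is \emph{$(t,\eps,\delta)$-private} if, for every coalition $T$, the views of $T$ are $(\eps,\delta)$-close on any two inputs that differ by inserting or deleting one record of a party outside $T$.
\end{definition}

We use three standard facts \cite{DR14}. Closeness is preserved by randomized postprocessing. Inputs at distance $j$ give $(j\eps,je^{j\eps}\delta)$-close views. Moving both variables by statistical distance $\gamma$ increases $\delta$ by at most $(1+e^\eps)\gamma$.

\begin{lemma}[Composition]\label{lem:comp}
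Let $A=(A_1,\dots,A_M)$ and $A'=(A'_1,\dots,A'_M)$ be random sequences.
\begin{enumerate}
\item[(a)] Call some histories good. Suppose that after each good history of length $j-1$, the conditional laws of $A_j$ and $A'_j$ are $(\eps_j,\beta_j)$-close. Suppose also that each sequence has only good histories with probability at least $1-\beta$. Then $A,A'$ are $(\sum_j\eps_j,\ \beta+\sum_j\beta_j)$-close.
\item[(b)] Suppose that each sequence has independent entries and that $A_j,A'_j$ are $(\eps_j,\beta_j)$-close. Let $v=\sum_j\eps_j^2$. Then $A,A'$ are $(v+\sqrt{2\lambda v},\ e^{-\lambda}+\sum_j\beta_j)$-close for every $\lambda>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), make both sequences output $\bot$ from the first bad history onward, and apply basic adaptive composition. The modification lowers the probability of any event not involving $\bot$ by an amount between $0$ and $\beta$. Part (b) follows from \cite[Theorem 3.5]{KOV15}.
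\end{proof}

\subsection{Randomness complexity}

Following \cite{CSV25}, $R(\Pi)$ is the maximum over inputs of the expected total number of coins tossed, and $R_0(\Pi)$ is the largest number ever tossed. On a fixed input, anything determined by the execution has entropy at most $R(\Pi)$ \cite{KY76}.

We will design our protocols in a more generous model. A \emph{public-coin protocol} has a public random object $\rho$ with an arbitrary distribution, which is part of every view. In addition, each party has an independent uniform tape of a fixed length. We require that each party use only the sum of its records.

\begin{definition}[width]
A public-coin protocol has \emph{width $(h,\beta)$} if its tapes have at most $h$ bits each and the following holds. For each input, each coalition, and each value of $\rho$, there is a set of at most $2^h$ \emph{typical} views. For each input and coalition, the view is typical with probability at least $1-\beta$ over $\rho$ and the tapes.
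\end{definition}

The next lemma, proved in Appendix~\ref{app}, says that we pay only for the width.

\begin{lemma}\label{lem:compile}
Let $0<\beta\le1/2$. Suppose that a public-coin protocol is $(t,\eps,\beta)$-private, is $(\alpha,\beta)$-accurate, and has width $(h,\beta)$. Then there is an ordinary protocol $\Pi$ that is $(t,\eps,O(\beta))$-private and $(\alpha,O(\beta))$-accurate, with
\[
R_0(\Pi)=O\big(\log(1/\beta)\cdot(h+\log(ndk/\beta))\big).
\]
\end{lemma}

\subsection{Discrete Gaussian and discrete Laplace}

We use the following facts from \cite{CKS20}. The discrete Gaussian $\mathcal N_\Z(\sigma^2)$ gives $z\in\Z$ probability proportional to $e^{-z^2/2\sigma^2}$. It is subgaussian with variance proxy $\sigma^2$. For $\lambda\ge1$, adding independent $\mathcal N_\Z(4d\lambda/\eps^2)$ noise to $d$ counts is $(\eps,e^{-\lambda})$-differentially private; this form of the statement appears in \cite{Ghe26}.

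The discrete Laplace distribution $\Lap(\tau)$ gives $z\in\Z$ probability proportional to $e^{-|z|/\tau}$. A sample exceeds $\lambda\tau$ in absolute value with probability at most $2e^{-\lambda}$. Adding independent $\Lap(\tau)$ noise to the entries of integer vectors $v,v'$ makes them $(\|v-v'\|_1/\tau,0)$-close.

\section{The lower bound}

We prove three lemmas and then deduce Theorems~\ref{thm:lower} and~\ref{thm:pure}. Let $r$ denote all coin tapes, let $M_1,M_2,\dots$ be the messages, and let $W=(r,M_1,M_2,\dots)$. Once $r$ and the earlier messages are fixed, the value of a message constrains only its sender's input. This gives the usual \emph{rectangle property}: independent inputs remain independent given $r$ and any prefix of the messages.

\subsection{Accuracy forces information}

\begin{lemma}\label{lem:info}
Let $Z_{i,a}$, for $i\in[k]$ and $a\in[m]$, be independent and uniform in $\{0,1\}^d$. Give party $i$ exactly $u$ copies of each of $Z_{i,1},\dots,Z_{i,m}$, where $um\le n$. If the protocol is $(\alpha,1/100)$-accurate and $\alpha\le u\sqrt{km}/16$, then $I(Z;W)\ge kd/32$.
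\end{lemma}
\begin{proof}
Let $B_i=\sum_a(Z_{i,a}-\frac12\mathbf 1)\in\R^d$. Fix a coordinate $j$ and put $B=\sum_iB_{i,j}$, which has mean zero and standard deviation $v=\sqrt{km}/2$. If $y$ is the output, then $Y=y_j/u-km/2$ is a function of $W$, and $|Y-B|\le v/8$ with probability at least $0.99$. On that event, $Y$ and $B$ can have different signs only if $|B|\le v/8$. By Cauchy--Schwarz, the complementary event contributes at most $v/10$ to $\E|B|$. Khintchine's inequality \cite{Sza76} gives $\E|B|\ge v/\sqrt2$. Hence
\[
\E[B\cdot\mathrm{sign}(Y)]\ge\frac v{\sqrt2}-\frac v4-\frac v5\ge\frac v4,
\]
and so $\Var(\E[B\mid W])\ge v^2/16=km/64$.

The $B_i$ are independent, and by the rectangle property they are also independent given $W$. Thus
\[
\Var(\E[B\mid W])=\Var(B)-\E\Var(B\mid W)=\sum_i\Var(\E[B_{i,j}\mid W]).
\]
Summing over $j$ gives $\sum_i\E\,\|\E[B_i\mid W]\|_2^2\ge dkm/64$.

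Finally, $\ln\E e^{\langle w,B_i\rangle}\le m\|w\|_2^2/8$ for all $w$. By the variational formula for relative entropy, any law of $Z_i=(Z_{i,a})_a$ under which $B_i$ has mean $\mu$ has divergence at least $\sup_w(\langle w,\mu\rangle-m\|w\|_2^2/8)=2\|\mu\|_2^2/m$ from uniform. Applying this to the law of $Z_i$ given $W$ yields $\sum_iI(Z_i;W)\ge kd/32$. Now use \eqref{eq:indep}.
\end{proof}

\subsection{Some coalition receives its share}

Given a coalition $T$, let $V=(V_1,\dots,V_M)$ list the messages sent into $T$ from outside, in order. Let $J_i$ be the set of indices of those sent by party $i$.

\begin{lemma}\label{lem:share}
Suppose that the datasets are determined by independent finite random variables $X_1,\dots,X_k$, one for each party. Then some coalition $T$ satisfies
\[
\frac t{2k}\,I(X;W)\le\sum_{i\notin T}\sum_{j\in J_i}I(X_i;V_j\mid V_{<j},X_{-i})+H(V\mid X).
\]
\end{lemma}
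\begin{proof}
The coins are independent of $X$, and the messages are determined by $X$ and $r$. So $I(X;W)=\sum_lH(M_l\mid M_{<l},r)$. A uniformly random set of $t$ parties contains the receiver but not the sender of $M_l$ with probability $\frac{t(k-t)}{k(k-1)}\ge\frac t{2k}$. Choose $T$ so that its incoming messages carry at least this fraction of the sum.

Suppose that $M_l=V_j$ is sent by $i$. Given $(M_{<l},r)$, it is a function of $X_i$, and hence independent of $X_{-i}$ by the rectangle property. Therefore
\begin{align*}
H(M_l\mid M_{<l},r)&=H(M_l\mid M_{<l},r,X_{-i})\le H(V_j\mid V_{<j},X_{-i})\\
&=I(X_i;V_j\mid V_{<j},X_{-i})+H(V_j\mid V_{<j},X).
\end{align*}
Summing over $j$ proves the lemma.
\end{proof}

\subsection{Private messages consume entropy}

Part (a) of the next lemma caps the total leakage. Part (b) charges the leakage of any chosen set of messages to the entropy of those same messages. This lets us sum over senders without counting any entropy twice.

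\begin{lemma}\label{lem:entropy}
Let $Z$ be uniform in $\{0,1\}^d$, and let $V=(V_1,\dots,V_M)$ be discrete. Suppose that the laws of $V$ given any two values of $Z$ are $(2,\gamma)$-close. Then
\begin{enumerate}
\item[(a)] $I(Z;V)\le3+4d\gamma$, and
\item[(b)] for every $J\subseteq[M]$,
$\ \sum_{j\in J}I(Z;V_j\mid V_{<j})\le12e^6\sum_{j\in J}H(V_j\mid V_{<j},Z)+O(d\gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We fix a value $z$ and average over it at the end. Let $P$ be the law of $V$ given $Z=z$, and let $Q$ be its unconditional law. Then $P$ and $Q$ are $(2,\gamma)$-close, and $Q\ge2^{-d}P$. Put
\[
\ell_j=\ln\frac{P(V_{\le j})}{Q(V_{\le j})}\le d,
\]
and let $\tau$ be the first $j$ with $|\ell_j|>3$, or $\infty$ if there is none. The event $A=\{\tau\le M,\ \ell_\tau>3\}$ satisfies $Q(A)\le e^{-3}P(A)$, and so $P(A)\le e^2Q(A)+\gamma\le P(A)/e+\gamma$. Thus $Q(A)\le P(A)\le2\gamma$. The case $\ell_\tau<-3$ is symmetric. Hence $\tau\le M$ has probability at most $4\gamma$ under both $P$ and $Q$. In particular $\E_P\ell_M\le3+4d\gamma$, which gives (a).

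For (b), let $p$ and $q$ be the laws of $V_j$ given $V_{<j}$ under $P$ and $Q$, and let $\kappa_j=\KL(p\|q)$. The average of $\E_P\kappa_j$ over $z$ is $I(Z;V_j\mid V_{<j})$. All steps after $\tau$ together contribute
\[
\sum_j\E_P[\kappa_j;\tau<j]=\E_P[\ell_M-\ell_\tau;\tau\le M]\le4d\gamma+\E_P[e^{-\ell_\tau};\tau\le M]\le4d\gamma+4\gamma.
\]
Here we used $-\ell_\tau\le e^{-\ell_\tau}$, and the fact that the last expectation is at most $Q(\tau\le M)$.

Now fix a history $V_{<j}$ with $j\le\tau$, so that $|\ell_{j-1}|\le3$. Let $B$ be the set of values of $V_j$ that make $\tau=j$. Write
\[
\kappa_j=\sum_v\Big(p(v)\ln\frac{p(v)}{q(v)}-p(v)+q(v)\Big).
\]
For $v\notin B$, the ratio $p(v)/q(v)$ lies in $[e^{-6},e^6]$. On this interval $x\ln x-x+1$ is $6$-Lipschitz and vanishes at $1$, so the summand is at most $6|p(v)-q(v)|$. For $v\in B$, the summand is at most $(d+3)p(v)+q(v)$.

Let $v^*$ be the most likely value under $p$. Then $1-p(v^*)\le-\ln p(v^*)\le H(p)$, and $1-q(v^*)\le e^6(1-p(v^*))+q(B)$. Moreover, $\sum_v|p(v)-q(v)|\le2(1-\min\{p(v^*),q(v^*)\})$. Combining these bounds,
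\[
\kappa_j\le12e^6H(p)+13\,q(B)+(d+3)\,p(B).
\]
It remains to sum the last two terms over $j$. We have $\sum_j\E_P[p(B);j\le\tau]=P(\tau\le M)\le4\gamma$. Since $\ell_{j-1}\le3$ when $j\le\tau$, we also have $\sum_j\E_P[q(B);j\le\tau]\le e^3Q(\tau\le M)\le4e^3\gamma$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $u=\lfloor1/\eps\rfloor\ge1/(2\eps)$ in Lemma~\ref{lem:info}. The choice of $m$ ensures that $\alpha\le u\sqrt{km}/16$, so $I(Z;W)\ge kd/32$. Changing one $Z_{i,a}$ takes $u$ deletions followed by $u$ insertions. For a coalition not containing $i$, the two resulting views are therefore $(2,\gamma)$-close, where $\gamma=15\delta/\eps\le15c/(km+d)$.

(a) Apply \eqref{eq:indep} to the $m$ layers $(Z_{1,a},\dots,Z_{k,a})$. There are a layer $a$ and a fixing of all other layers such that $X_i=Z_{i,a}$ satisfies $I(X;W)\ge kd/(32m)$. Take the coalition from Lemma~\ref{lem:share}. For each $i\notin T$ and each value of $X_{-i}$, apply Lemma~\ref{lem:entropy}(b) with $J=J_i$. The sets $J_i$ partition $[M]$, so
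\[
\frac{td}{64m}\le(12e^6+1)H(V\mid X)+O(kd\gamma).
\]
For small $c$, the last term is at most $d/(128m)$. Since $H(V\mid X)\le R(\Pi)$, we get
\begin{equation}\label{eq:tdm}
R(\Pi)=\Omega(td/m).
\end{equation}
This proves (a), because $d/m\ge\min\{d,k/s^2\}/1025$.

(b) If $m=1$, then \eqref{eq:tdm} suffices. Otherwise $km\le2048s^2d$. Apply Lemma~\ref{lem:share} with $X_i=(Z_{i,a})_a$. The inner sum for party $i$ is at most $I(X_i;V\mid X_{-i})$. By \eqref{eq:indep} and Lemma~\ref{lem:entropy}(a), this is at most $m(3+4d\gamma)\le4m$. Hence
\[
\frac{td}{64}\le4km+R(\Pi)\le8192\,s^2d+R(\Pi),
\]
and $R(\Pi)\ge td/128$ whenever $s\le\sqrt t/1024$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
If $\alpha\le\sqrt k/16$, then \eqref{eq:tdm} applies with $m\le4$. Otherwise use Lemma~\ref{lem:info} with $m=1$ and $u=\lceil16\alpha/\sqrt k\rceil\le32\alpha/\sqrt k$. Group privacy gives $I(X_i;V\mid X_{-i})\le2u\eps$ for $i\notin T$. Lemma~\ref{lem:share} then yields $td/64\le64\eps\alpha\sqrt k+R(\Pi)$, which proves the theorem for small $c$.
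\end{proof}

\section{The upper bound}

We first fix some conventions and derive Theorem~\ref{thm:upper} from the lemmas of this section. After a short treatment of masking, we give the main protocol and prove its privacy, randomness complexity, and accuracy in turn.

We may assume $\alpha\le kn$, since otherwise the parties can output $0$. Let $\lambda=\lceil C_0\Lambda\rceil$. A quantity is \emph{negligible} if it is at most $(2dk\lambda)^{O(1)}2^{-\lambda}$, where the exponent may depend on $\eta$ but not on $C_0$. We choose $C_0$ last, so that each negligible quantity below is a small enough fraction of $\delta$.

We analyze the protocols with exact discrete Gaussian and Laplace noise. All noise scales are at most $kn$. By truncating the tails and rounding the probabilities, each sample can be drawn from $O(\lambda)$ tape bits with negligible statistical error. Given the sample, these bits are independent of everything else, so including them in a view does not affect privacy.

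\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For (a), combine Lemmas~\ref{lem:mask} and~\ref{lem:compile}, taking $\beta$ to be a small constant times $\delta$. If $d<\Phi k/s^2$, then (b) follows from (a). Otherwise, combine Lemmas~\ref{lem:privacy}, \ref{lem:width}, \ref{lem:accuracy}, and~\ref{lem:compile}. The second bound in (b) holds because $t\Phi k/s^2\le k$.
\end{proof}

\subsection{Masking every coordinate}

Below the threshold we use secure aggregation over a sparse random graph, as in \cite{BBG20}.

\begin{lemma}\label{lem:mask}
If $s\ge3\lambda^{3/2}$, there is a public-coin protocol that is $(t,\eps,\beta)$-private, is $(\alpha,\beta)$-accurate, and has width $(O(td\lambda^2),\beta)$, where $\beta$ is negligible.
\end{lemma}
\begin{proof}
Work modulo a power of two $K\in(4kn,8kn]$, and order the parties by a public random permutation. For each pair at distance at most $\lambda$, the earlier party draws a uniform mask in $\Z_K^d$ and sends it to the later one. The earlier party adds the mask to its counts, and the later party subtracts it. The first $\min\{\lambda,k\}$ parties also add $\mathcal N_\Z(4d\lambda/\eps^2)$ noise to every count. A running sum is passed along the order, and the last party announces its representative in $(-K/2,K/2]^d$.

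The total noise has variance proxy at most $4d\lambda^2/\eps^2$ in each coordinate. So, except with negligible probability, it is at most $\alpha$ in absolute value and causes no wraparound. Each party draws and receives $O(d\lambda^2)$ bits, which gives the width.

Fix a coalition $T$. Except with probability $k2^{-\lambda}$, no $\lambda$ consecutive parties all lie in $T$. In that case some party outside $T$ adds noise, and the masks that are unknown to $T$ connect all parties outside $T$. Given the other masks, the masked vectors of those parties are then uniform subject to their sum. The view is thus a postprocessing of the noisy sum of their counts, which is $(\eps,e^{-\lambda})$-differentially private.
\end{proof}

\subsection{The algorithm}

From now on, $s^2\ge\Phi t$ and $d\ge\Phi k/s^2$. Set
\[
L=\lceil1/\eta\rceil,\quad D=\lceil(2L+2)/\eta\rceil,\quad g=\lceil k^{1/L}\rceil,\quad N=21\lambda,\quad f=\max\{N,\lceil d^{1/D}\rceil\},\quad p=f^D.
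\]
Note that $L$ and $D$ are constants, that $k\le g^L\le2^Lk$, and that $d\le p\le(2N)^Dd$.

\paragraph{The rounding rule.}
View the coordinates of $\R^p$ as the leaves of a complete $f$-ary tree of height $D$. For a node $\nu$ and a vector $x$, let $x_\nu$ be the restriction of $x$ to the leaves below $\nu$. Fix a grid spacing $\sigma>0$. The public coins $(\omega,G)$ consist of the following independent variables.
\begin{itemize}
\item Each leaf $j$ has a uniform shift $\omega_j\in[0,\sigma)$. We put $Y_j=\omega_j+\sigma\Z$, and let $Y_\nu$ be the product of the $Y_j$ below $\nu$.
\item Each internal node $\nu$ has a standard Gumbel variable $G_\nu(y)$ for every $y\in Y_\nu$, indexed by the integer coordinates of $y$. That is, $e^{-G_\nu(y)}$ is exponential with mean $1$.
\end{itemize}
Given $x\in\R^p$, define the \emph{scores} at a leaf $j$ and at a node $\nu$ of height $h\ge1$ by
\[
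F_j(y)=-\frac{(y-x_j)^2}{\sigma^2},\qquad F_\nu(y)=\sum_{c\text{ child of }\nu}F_c(y_c)+\lambda^{-h}G_\nu(y).
\]
For a node of height $h\ge0$, let
\[
\gap_\nu(y)=\lambda^h\big(\max F_\nu-F_\nu(y)\big),\qquad\Top_\nu(a)=\{y\in Y_\nu:\gap_\nu(y)\le a\}.
\]
We omit the subscript at the root. For $y,y'\in Y_\nu$, the vector $(y-y')/\sigma$ has integer entries, and
\begin{equation}\label{eq:linear}
F_\nu(y)-F_\nu(y')=\frac2\sigma\Big\langle\frac{y-y'}\sigma,\ x_\nu\Big\rangle+(\text{a term determined by $y$, $y'$, and the public coins}).
\end{equation}

\begin{lemma}\label{lem:round}
Fix $x,\Delta\in\R^p$. The maxima above are attained almost surely. Except with negligible probability, the following hold for every node $\nu$ and every $y\in\Top_\nu(3)$.
\begin{enumerate}
\item[(i)] $|\Top_\nu(3)|\le N$.
\item[(ii)] $y_c\in\Top_c(1)$ for every child $c$ of $\nu$, and $\|y-x_\nu\|_\infty\le2\sigma$.
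\item[(iii)] $|\langle y-x_\nu,\Delta_\nu\rangle|\le3\sigma\sqrt\lambda\,\|\Delta_\nu\|_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We show by induction on the height that the maximum is attained, that every $\Top_\nu(a)$ is finite, and that
\begin{equation}\label{eq:tail}
\E\sum_{y:\,\gap_\nu(y)>1}e^{-\lambda\,\gap_\nu(y)}\le4e^{1-\lambda}.
\end{equation}
It follows that $\mu_\nu(y)\propto e^{-\lambda\,\gap_\nu(y)}$ defines a probability measure. Its normalizing constant is at least $1$, so the expected mass that it gives to points outside $\Top_\nu(1)$ is at most $4e^{1-\lambda}$.

At a leaf, $\gap_j(y)\ge(y-x_j)^2/\sigma^2-1/4$. So $\Top_j(3)$ has at most four points, all within $2\sigma$ of $x_j$. The sum in \eqref{eq:tail} is at most $e^{1-\lambda}\sum_ye^{-\gap_j(y)}\le e^{1-\lambda}e^{1/4}(1+\sqrt\pi)\le4e^{1-\lambda}$.

Let $\nu$ have height $h\ge1$, and condition on all coins strictly below it. For each child, $\mu_c\propto\exp(\lambda^hF_c)$. With $\mu=\prod_c\mu_c$, we therefore have $\lambda^hF_\nu(y)=\ln\mu(y)+G_\nu(y)+\text{const}$. The variables $\tau_y=e^{-G_\nu(y)}/\mu(y)$ are independent exponentials with rates $\mu(y)$. We may realize them by a unit-rate Poisson process whose arrivals carry independent marks from $\mu$, where $\tau_y$ is the time of the first arrival marked $y$. If $\tau_{\min}$ is the time of the very first arrival, then $\gap_\nu(y)=\ln(\tau_y/\tau_{\min})$. So the maximum is attained and each $\Top_\nu(a)$ is finite. The left side of \eqref{eq:tail} is at most
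\[
\E\int_{e\tau_{\min}}^\infty\Big(\frac{\tau_{\min}}\tau\Big)^\lambda d\tau=\frac{e^{1-\lambda}}{\lambda-1}.
\]
This completes the induction.

Every point of $\Top_\nu(3)$ is the mark of an arrival in $[\tau_{\min},e^3\tau_{\min}]$. The number of such arrivals is geometric with parameter $e^{-3}$, so it exceeds $N$ with probability $(1-e^{-3})^N\le e^{-\lambda}$. The first $N$ marks are samples from $\mu$. The probability that one of them has a component outside $\Top_c(1)$ is at most $4Nfe^{1-\lambda}$. A union bound over the at most $2p$ nodes gives (i) and the first half of (ii). Descending to the leaves gives the second half.

For (iii), let $y^{(a)}$ be the point of $Y_\nu$ with the $a$-th highest score, for $a\le N$. Reflecting any one coordinate $j$ about $x_j$ preserves the joint law of the grid and its scores. Hence, given their absolute values, the entries of $y^{(a)}-x_\nu$ have independent uniform signs. If these absolute values are at most $2\sigma$, Hoeffding's inequality shows that the bound in (iii) fails for $y^{(a)}$ with probability at most $2e^{-\lambda}$. Take a union bound over $a$ and $\nu$.
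\end{proof}

\paragraph{The protocol.}
Split the $d$ queries into $q=\lceil d/b\rceil$ \emph{blocks} of size at most
\[
b=\min\big\{d,\ \lfloor s^2d/(\Phi k)\rfloor\big\}\ge1.
\]
Then $qb\le2d$ and $q\le1+2\Phi k/s^2$. The blocks are handled independently. For each block, order the parties by a public random permutation. For $0\le\ell\le L$, cut the order into consecutive \emph{groups of level $\ell$}, all of size $g^\ell$ except possibly the last. The groups form a tree, in which each has at most $g$ children and the root contains everyone. Groups of different levels count as different, even if they have the same members. The first member of a group is its \emph{leader}.

Each party pads its counts for the block with zeros to obtain $w_i\in\Z^p$. The parties run $\textsc{Release}([k],(w_i),\alpha)$, given in Algorithm~\ref{alg}, and the leader announces the result.

\begin{algorithm}[ht]
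\caption{$\textsc{Release}(S,(w_i)_{i\in S},E)$}\label{alg}
\textbf{Require:} a group $S$ of level $\ell$, a vector $w_i\in\Z^p$ held by each member, and an error bound $E$.

Write $x=\sum_{i\in S}w_i$. Set $\sigma=E/2$ and $\theta=\sigma/(8f\lambda^D)$. Draw fresh public coins $(\omega,G)$.

\medskip
To \emph{measure} an integer matrix $A$ with at most $p$ rows, pad it to $p$ rows with zeros. Each child $S'$ of $S$ runs $\textsc{Release}(S',(Aw_i)_{i\in S'},\theta/\sqrt{2g\lambda})$. Its leader sends the result to all members of $S$, who add the results to estimate $Ax$. If $\ell=0$, the single member computes $Ax$ exactly.

\begin{enumerate}
\item Measure the identity matrix, obtaining $\tilde x$. For each leaf $j$, let $K_j=\{y\in Y_j:|y-\tilde x_j|\le3\sigma/2\}$. Estimate the scores on $K_j$ by using $\tilde x_j$ in place of $x_j$.
\item For $h=1,\dots,D$:
\begin{enumerate}
\item For each node $\nu$ of height $h$, estimate $F_\nu$ on $\prod_cK_c$ from the estimates for its children. Let $K_\nu$ be the set of points whose estimate is within $2\lambda^{-h}$ of the highest. If there are more than $N$, keep the best $N$. Let $y^\nu$ be the best one.
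\item Let $A_h$ have the row $(y-y^\nu)/\sigma$, extended by zeros, for each such $\nu$ and each $y\in K_\nu$.
\item If $h<D$, measure $A_h$. Use \eqref{eq:linear} to obtain new estimates of $F_\nu$ on $K_\nu$, up to an additive constant for each $\nu$.
\end{enumerate}
\item Sum the vectors $A_Dw_i$ up the tree of groups, from level $0$ to $S$. The leader of a level-$j$ group adds the vectors passed up by its children (for $j=0$, it takes its own $A_Dw_i$). It then adds independent $\Lap(\theta\lambda^{-2}g^{-(\ell-j)/2})$ noise to every entry. If $j<\ell$, it passes the result to the leader of the parent group.
\item The leader of $S$ substitutes its noisy total for $A_Dx$ in \eqref{eq:linear}, and \textbf{returns} the point of $K_{\mathrm{root}}$ with the highest resulting score.
\end{enumerate}
\end{algorithm}

The matrix $A_h$ has at most $Np/f^h\le p$ rows, so the recursion is well defined, and $A_D$ has at most $N$ rows. All members of $S$ compute the same lists and matrices. Grid points are communicated by their integer coordinates.

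The lists $K_\nu$ depend on the errors made by the children. The next lemma says that the distribution of the output essentially does not. Let $\xi$ be the total noise that Step~3 adds to one entry. Let $(\xi_y)_y$ be independent copies of $\xi$, independent of all public coins. Define the \emph{ideal output}
\[
y^*(x)=\operatorname*{argmax}_{y\in\Top(1)}\ \big(F(y)+2\xi_y/\sigma\big).
\]

\begin{lemma}\label{lem:ideal}
Fix the arguments of a call to \textsc{Release}. The call can be coupled with $y^*(x)$, using the same $(\omega,G)$, so that the following hold except with negligible probability.
\begin{enumerate}
\item[(i)] $\Top_\nu(1)\subseteq K_\nu\subseteq\Top_\nu(3)$ for every node $\nu$.
\item[(ii)] The output equals $y^*(x)$, and $\|y^*(x)-x\|_\infty\le E$.
\end{enumerate}
Moreover, let $U\supseteq\Top(1)$ be a set of at most $2N$ grid points, chosen independently of $(\xi_y)$. Then $y^*(x)$ also maximizes $F(y)+2\xi_y/\sigma$ over $U$, except with negligible probability.
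\end{lemma}
\begin{proof}
We begin with the last claim. The variable $\xi$ is a sum of independent symmetric terms, at most $g^{\ell-j}$ of which come from level $j$. Except with negligible probability, each term from level $j$ is at most $\theta\lambda^{-1}g^{-(\ell-j)/2}$ in absolute value. The squares of these bounds sum to at most $(L+1)\theta^2/\lambda^2$. By Hoeffding's inequality, $|\xi|>\theta$ has negligible probability. If $|\xi_y|\le\theta$ for all $y\in U$, then each score moves by at most $2\theta/\sigma\le\lambda^{-D}/2$. So no point with gap greater than $1$ can win.

We prove (i) and (ii) by induction on the level. The error $y^*(x)-x$ of an ideal output has a symmetric law, by reflection about $x$. Given the past, the children's calls in one measurement are independent. By induction, we may replace their errors by independent symmetric vectors with entries bounded by $\theta/\sqrt{2g\lambda}$, at a negligible cost. There are at most $g$ children, so by Hoeffding's inequality each entry of the measurement is off by more than $\theta$ with probability at most $2e^{-\lambda}$. We may therefore assume that all $D$ measurements are accurate to within $\theta$, and that the conclusions of Lemma~\ref{lem:round} hold.

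At a leaf, points of $\Top_j(1)$ are within $1.12\sigma$ of $x_j$, and points within $1.55\sigma$ of $x_j$ lie in $\Top_j(3)$. Since $\theta\le\sigma/20$, this gives (i) for leaves. The estimated scores on $K_j$ are off by at most $4\theta/\sigma$. By \eqref{eq:linear}, the estimates of Step~2(c) are off by at most $2\theta/\sigma$, up to their additive constant.

Now let $\nu$ have height $h\ge1$, and assume (i) for its children. By Lemma~\ref{lem:round}(ii), $\Top_\nu(1)\subseteq\prod_cK_c$. Up to a common constant, the estimates in Step~2(a) are off by at most $4f\theta/\sigma\le\lambda^{-h}/2$. So every point with gap at most $1$ passes the test there, and every point that passes has gap at most $3$. By Lemma~\ref{lem:round}(i), at most $N$ points pass. This proves (i).

The noise of Step~3 is independent of everything before it, so we may take the noise on the row of $y$ to be $\xi_y$. The last claim with $U=K_{\mathrm{root}}$ shows that the output is $y^*(x)$. By Lemma~\ref{lem:round}(ii), it is within $2\sigma=E$ of $x$. Finally, each level multiplies the failure probability by $O(gD)$ and adds a negligible term. Since $g^L=O(k)$, the total is negligible.
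\end{proof}

\subsection{Privacy}

Fix a party $i$ and a group $S^*\ni i$ of level $\ell^*$. Consider a call on a group $S$ that is either $S^*$ or an ancestor of it. The \emph{outside view} of this call, including its recursive calls, consists of
\begin{itemize}
\item all public coins, and all noise drawn for groups other than $S^*$ and its descendants;
\item the outputs of the calls on $S^*$, and the vectors that $S^*$ passes up in Step~3 of calls on its ancestors.
\end{itemize}
By induction on the level of $S$, the outside view and the inputs of the parties outside $S^*$ determine everything that those parties see. They also determine the output of the call and, if $S\ne S^*$, its matrices $A_h$.

Let $\Gamma=C_1Df\lambda^{D+4}$, where $C_1$ is a large absolute constant.

\begin{lemma}\label{lem:call}
Consider two calls on a group $S$ of level $\ell\ge\ell^*$ as above, whose arguments differ only in that $\Delta\in\Z^p$ is added to $w_i$. Suppose that
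\[
\eps_0=\Gamma^{\ell-\ell^*+1}\,g^{(\ell-\ell^*)/2}\,\|\Delta\|_2/E\le1.
\]
Then the outside views are $(\eps_0,\beta)$-close for a negligible $\beta$.
\end{lemma}
\begin{proof}
We use induction on $\ell$. Recall that $\theta=E/(16f\lambda^D)$ and $N=21\lambda$.

\emph{Base case.} Here $S=S^*$, and the outside view consists of the public coins and the output. Fix $(\omega,G)$ such that the conclusions of Lemma~\ref{lem:round} hold for both $(x,\Delta)$ and $(x+\Delta,\Delta)$. Let $U$ be the union of the two sets $\Top(1)$, so $|U|\le2N$. By Lemma~\ref{lem:ideal}, at a negligible cost we may replace each output by the maximizer of its noisy score over $U$.

Fix $y^0\in U$. By \eqref{eq:linear}, this maximizer is a function of the integer vector
\[
\big(\langle y-y^0,x\rangle/\sigma+\xi_y\big)_{y\in U},
\]
and it is the same function when $x$ is replaced by $x+\Delta$. The assumption $\eps_0\le1$ implies $\|\Delta\|_2\le\sigma$. So Lemma~\ref{lem:round}(iii) shows that every $y\in U$ satisfies
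\[
|\langle y-x,\Delta\rangle|\le3\sigma\sqrt\lambda\,\|\Delta\|_2+\|\Delta\|_2^2\le4\sigma\sqrt\lambda\,\|\Delta\|_2.
\]
Hence each entry of the vector shifts by at most $8\sqrt\lambda\,\|\Delta\|_2$. Each $\xi_y$ contains an independent $\Lap(\theta\lambda^{-2})$ term. The privacy loss is therefore at most
\[
16N\lambda^{5/2}\|\Delta\|_2/\theta=O(f\lambda^{D+7/2})\,\|\Delta\|_2/E\le\eps_0.
\]

\emph{Inductive step.} Reveal the outside view in order: first $(\omega,G)$, then the $D$ measurements, then Step~3. Call a history good if the matrix $A$ that is about to be used satisfies
\begin{equation}\label{eq:good}
\|A\Delta\|_2\le6\sqrt{N\lambda}\,\|\Delta\|_2.
\end{equation}
This always holds for the identity matrix. For $A_h$, it holds on either input except with negligible probability. Indeed, by Lemmas~\ref{lem:ideal}(i) and~\ref{lem:round}(iii), each row that belongs to a node $\nu$ has inner product at most $6\sqrt\lambda\,\|\Delta_\nu\|_2$ with $\Delta$ in absolute value. There are at most $N$ such rows, and the nodes of height $h$ partition the coordinates.

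Consider a measurement after a good history. The children that do not contain $i$ behave identically on the two inputs. The remaining child is called with fresh coins, with error bound $\theta/\sqrt{2g\lambda}$, and with inputs that differ by the fixed vector $A\Delta$. By \eqref{eq:good} and induction, its privacy loss is at most
\[
\Gamma^{\ell-\ell^*}g^{(\ell-1-\ell^*)/2}\cdot\frac{6\sqrt{N\lambda}\,\|\Delta\|_2\cdot\sqrt{2g\lambda}}\theta=\eps_0\cdot\frac{O(f\lambda^{D+3/2})}\Gamma\le\frac{\eps_0}{2D}.
\]
In Step~3, the only part of the outside view that depends on $w_i$ is the vector passed up by $S^*$. After a good history, it shifts by $\|A_D\Delta\|_1\le6N\sqrt\lambda\,\|\Delta\|_2$ in $\ell_1$ norm. It contains hidden Laplace noise of scale $\theta\lambda^{-2}g^{-(\ell-\ell^*)/2}$. So its privacy loss is at most
\[
O(f\lambda^{D+7/2})\,g^{(\ell-\ell^*)/2}\|\Delta\|_2/E\le\eps_0/2.
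\]
Lemma~\ref{lem:comp}(a) completes the proof.
\end{proof}

\begin{lemma}\label{lem:privacy}
If the constant $C$ in $\Phi$ is large enough, the protocol is $(t,\eps,\beta)$-private for a negligible $\beta$.
\end{lemma}
\begin{proof}
Fix a coalition $T$ and two inputs that differ in one record of a party $i\notin T$. In block $a$, let $S^*$ be the highest group of $i$ that avoids $T$, and let $\ell_a\le L-1$ be its level. The view of $T$ in this block is a postprocessing of the outside view. The record changes $w_i$ by a vector of Euclidean norm at most $\sqrt b$. So, given the permutations, we can apply Lemma~\ref{lem:call} to block $a$ with privacy loss $\eps_a$, where
\[
\eps_a^2=\Gamma^{2L+2}\,g^{L-\ell_a}\,b/\alpha^2,
\]
provided that $\eps_a\le1$.

If $\ell_a=\ell$, then the level-$(\ell+1)$ group of $i$ meets $T$. This has probability at most $2tg^{\ell+1}/k$. Hence $\E g^{L-\ell_a}\le2Ltg^{L+1}/k=O(tg)$. The variables $g^{L-\ell_a}$ are independent and at most $g^L=O(k)$. By a Chernoff bound, their sum is $O(qtg+\lambda k)$ except with probability $e^{-\lambda}$. In that case, using $qb\le2d$, $\alpha^2=s^2d/\eps^2$, $s^2\ge\Phi t$, and $b\le s^2d/(\Phi k)$, we get
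\[
\sum_a\eps_a^2\le O(\Gamma^{2L+2})\cdot\frac{tgd+\lambda kb}{\alpha^2}\le O(\Gamma^{2L+2})\cdot\frac{(g+\lambda)\,\eps^2}\Phi.
\]
By the choice of $L$ and $D$, we have $g\le2k^\eta$ and $\Gamma^{2L+2}\le d^\eta\lambda^{O(1)}$. So for large $C$ the sum is at most $\eps^2/(16\lambda)$. In particular, every $\eps_a\le1$. The blocks are independent, and Lemma~\ref{lem:comp}(b) bounds the total loss by $\eps/16+\eps/\sqrt8\le\eps$.
\end{proof}

\subsection{Randomness complexity}

The messages of the protocol are long, but given the input and the public coins they have few likely values.

\begin{lemma}\label{lem:width}
The protocol has width $(h,\beta)$, where $\beta$ is negligible and
\[
h=O(tqg\lambda^2)=O\big(k^\eta\lambda^2\cdot t\,(1+\Phi k/s^2)\big).
\]
\end{lemma}
\begin{proof}
Fix the input and the public coins. We encode the view of one party in one block, in chronological order. The party takes part in $\sum_{\ell\le L}D^{L-\ell}=O(1)$ calls. In each of them it sees the following.
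\begin{enumerate}
\item It receives at most $Dg$ outputs of calls on children. The party belongs to the calling group and to all of its ancestors, so its earlier view determines every matrix that has been applied to the inputs of such a call. Together with the fixed input, this determines the true sum of the call, and hence its set $\Top(1)$. By Lemmas~\ref{lem:round} and~\ref{lem:ideal}, except with negligible probability this set contains the output and has at most $N$ elements. So $\lceil\log_2N\rceil$ bits describe the output. The same applies to the final announcement.
\item As a leader in Step~3, it receives at most $Lg$ vectors with at most $N$ entries each. Each entry is a true partial sum, which is again determined, plus integer noise. Except with negligible probability, the noise is at most $(L+1)k\alpha$ in absolute value. So $O(\lambda)$ bits describe the entry.
\item It draws at most $(L+1)N$ noise samples, for each of which we reserve $O(\lambda)$ tape bits.
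\end{enumerate}
This is $O(g\lambda^2)$ bits for each of at most $t$ parties and each of $q$ blocks. The typical views are those that have such an encoding.
\end{proof}

\subsection{Accuracy}

\begin{lemma}\label{lem:accuracy}
The protocol is $(\alpha,\beta)$-accurate for a negligible $\beta$.
\end{lemma}
\begin{proof}
The top call in each block has $E=\alpha$. Apply Lemma~\ref{lem:ideal}(ii) and take a union bound over the $q\le d$ blocks.
\end{proof}

\appendix
\section{Dealing the coins from a small sample space}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:compile}]
We use the following consequence of Hoeffding's inequality twice. Given $K\ge2$ functions from a probability space to $[0,1]$, there is a multiset of $O(\log K/\beta^2)$ points on which the average of each function is within $\beta$ of its mean. We may take its size to be a power of two.

\emph{The public coins.} Append to $\rho$ a list of $\lceil\log_2(1/\beta)\rceil$ independent uniformly random parties, called \emph{dealers}. For a coalition $T$ and inputs $x,x'$ that differ in one record outside $T$, consider these four functions of $\rho$:
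\begin{enumerate}
\item the probability of an inaccurate output on $x$;
\item the probability that the view of $T$ on $x$ is not typical;
\item the maximum over sets $B$ of $\Pr[\text{view on }x\in B]-e^\eps\Pr[\text{view on }x'\in B]$;
\item the indicator that all dealers lie in $T$.
\end{enumerate}
Here the probabilities are over the tapes. Each function has mean at most $\beta$. For the third, this is because $\rho$ is part of the view, so the set $B$ may depend on it. For the fourth, it is because $t\le k/2$. Only the parties' sums matter, so there are at most $K=4\cdot2^k(n+1)^{2kd}$ functions. Fix a multiset $\mathcal P$ of $O(\log K/\beta^2)$ values of $\rho$ on which each of them has average at most $2\beta$.

\emph{The private coins.} Let $a\le h$ be the length of a tape, and let $r\in\{0,1\}^{ka}$ be uniform. For each $\rho\in\mathcal P$, each input, each coalition, and each offset $o\in\{0,1\}^{ka}$, run the protocol with the tapes $o\oplus r$. Consider the event that the output is inaccurate, and, for each set $B$ of typical views, the event that the view lies in $B$. The logarithm of the total number of events is $O(2^h+kh+\log K+\log(1/\beta))$. So there is a multiset $\mathcal R\subseteq\{0,1\}^{ka}$ on which the frequency of every such event is within $\beta$ of its probability, and
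\[
\log|\mathcal R|=O(h+\log(ndk/\beta)).
\]
Thus, for every $\rho\in\mathcal P$ and every offset, drawing $r$ from $\mathcal R$ changes the law of the view by statistical distance at most $\beta$ plus the value of the second function above.

\emph{The new protocol.} Party $1$ draws $\rho$ from $\mathcal P$ and announces it. Each dealer independently draws a string from $\mathcal R$, once for each time that it is listed, and sends its $i$-th part to party $i$. Each party uses the XOR of what it receives as its tape, and the parties run the original protocol. This costs $\log_2|\mathcal P|+\lceil\log_2(1/\beta)\rceil\log_2|\mathcal R|$ bits, as claimed. Conditioning on the strings of all dealers but one shows that the output is inaccurate with probability at most $3\beta$.

For privacy, fix $T$. Except with probability $2\beta$, some dealer lies outside $T$. Keep the string $r$ of the first such dealer hidden, and reveal $\rho$ and all other strings, whose XOR we call $o$. What $T$ receives from the hidden dealer is determined by $o$ and the tapes of $T$. So the new view is a function of the revealed values and the view in the original protocol.

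Replacing $r$ by a uniform string changes the joint law of these by $O(\beta)$, on either input. After the replacement, the tapes are uniform and independent of the revealed values. The third function then shows that the joint laws on the two inputs are $(\eps,O(\beta))$-close. Since $\eps\le1$, the same holds before the replacement.
\end{proof}

\end{document}
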